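# Optimal scaling for Random walk Metropolis on positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Random walk Metropolis (RWM) algorithm for log-concave densities on real or complex positive definite matrices, when the positivity constraint limits the step size. No symmetry, smoothness or product structure is assumed. We show that the acceptance rate has a universal limit, a Laplace functional of Dyson's sine process, and we prove a Langevin diffusion approximation. For uniformly distributed correlation matrices the time scale is $d^{3/2}$, where $d$ is the number of parameters. Replacing the sine process by a lattice gives the acceptance rate of the hypersphere, and replacing it by a Poisson process gives that of the hypercube. No stationary point process gives an optimal acceptance rate above 0.234, and for positive definite matrices the optimal rate lies strictly between $e^{-2}$ and 0.234.

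AMS subject classification. Primary 60F05; secondary 65C05, 60B20.

Keywords: Random walk Metropolis algorithm, optimal scaling, correlation matrices, hard edge, sine process.

## 1 Introduction

The performance of the RWM algorithm depends on its proposal variance, which is usually tuned by monitoring the acceptance rate. For smooth product densities in $d$ dimensions, Roberts *et al.* (1997) found that a component diffuses on a time scale of $d$ iterations, and does so fastest at acceptance rate 0.234. Sherlock and Roberts (2009) and Yang *et al.* (2020) treat elliptical and smooth dependent targets, where 0.234 appears as the optimum or as an upper bound for it.

For constrained targets two kinds of behaviour are known. On the hypersphere, Neal and Roberts (2007) recovered the time scale $d$ and the rate 0.234. On the hypercube, Neal *et al.* (2012) obtained $d^2$ and $e^{-2}=0.135$. They attribute the difference to the first constraint being global and the second local.

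Positive definiteness, the constraint obeyed by covariance, correlation and quantum density matrices, is of neither kind. It restricts every eigenvalue, and the eigenvalues near zero repel one another. We show that it produces a third kind of behaviour, and that one formula covers all three. For a stationary point process $\Lambda$ on $\mathbb R$, put

$$a_\Lambda(l)=\mathbb E\exp\Big(-\frac{l^2}{2}\sum_{x\in\Lambda}\frac1{x^2}\Big).\tag{1.1}$$

With $l$ a suitably normalised step size, (1.1) is the limiting acceptance rate in each of the following cases.

| Uniform target | $\Lambda$ (intensity $1/2\pi$) | Time scale | Optimal acceptance rate |
|---|---|---|---|
| Hypersphere | shifted lattice | $d$ | 0.234 |
| Correlation matrices | sine process | $d^{3/2}$ | in $(e^{-2},\,0.234)$ |
| Hypercube | Poisson process | $d^2$ | $e^{-2}$ |

The first and last rows restate known results, since (1.1) equals $2\Phi(-l/2)$ for the lattice and $\exp(-l/\sqrt{2\pi})$ for the Poisson process. Here and below $\Phi$ and $\phi$ are the standard normal distribution function and density. The middle row is new, and we prove its acceptance formula for a general class of log-concave targets.

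Several ideas are borrowed. Averaging over a rapidly fluctuating acceptance probability comes from Neal and Roberts (2007), and passing to the chain of accepted moves from Neal *et al.* (2012). Recovering small eigenvalues from a random compression of the inverse is due to Tao and Vu (2010), who treated matrices with independent entries. We have no independence, and use convexity and a translation argument instead.

Section 2 describes the targets. Section 3 derives the limiting acceptance rate (Theorem 3.5) and the diffusion approximation (Theorem 3.6). Section 4 optimises the speed (Theorems 4.1 and 4.3). Section 5 gives approximate numerical values, and Section 6 concludes.

## 2 Target densities

Let $\mathbb H_n$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of order $n$. Its real dimension is $p_n=n+\beta n(n-1)/2$. We use the inner product $\operatorname{tr}(xy)$, with norm $|\cdot|$, and write $\|\cdot\|$ for the operator norm.

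Let $\mathcal A_n\subseteq\mathbb H_n$ be an affine subspace of dimension $d=d_n\to\infty$. Let $\Pi$ be the orthogonal projection onto its direction space, and $(E_r)$ an orthonormal basis of the orthogonal complement. The target $\pi_n$ is a log-concave probability density on $\mathcal A_n$ which vanishes outside
$$\Omega_n=\{x\in\mathcal A_n:x\succ0\}.$$
Let $X\sim\pi_n$, let $\lambda_1$ be its smallest eigenvalue, and put $\epsilon_n=\mathbb E\lambda_1$. Since $\lambda_1$ is a concave function of $X$, Prékopa's theorem shows that $\mathbb P(\lambda_1>t)$ is log-concave in $t$. We assume throughout that

$$\epsilon_n\int_{\Omega_n}|\nabla\pi_n|\to0,\tag{A}$$

$$\epsilon_n^2\sum_r|X^{-1/2}E_rX^{-1/2}|^2\xrightarrow{p}0.\tag{B}$$

The integral in (A) is the total variation on the relatively open set $\Omega_n$. It counts jumps inside $\Omega_n$, but not the jump at its boundary. Thus (A) says that positivity is the main cause of rejections. Condition (B) says that the linear constraints do not single out the lowest eigenvectors. It is vacuous when $\mathcal A_n=\mathbb H_n$.

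Fix $l>0$ and set $\sigma_n=l\epsilon_n$. The RWM chain starts from $X_0\sim\pi_n$. From $x$ it proposes $y=x+\sigma_n\Pi Z$, where $Z$ is a standard Gaussian vector in $\mathbb H_n$, and accepts with probability $1\wedge\pi_n(y)/\pi_n(x)$. Let $\alpha(x)$ be the probability of moving from $x$, and $a^{(n)}(l)=\mathbb E\alpha(X)$.

Our reference model is the Wishart matrix $W_k$, with density proportional to $e^{-\operatorname{tr}w}$ on the positive definite cone of $\mathbb H_k$. Let $\Sigma_k$ be the set of positive definite matrices of order $k$ and trace one. We use four facts.

* **(W1)** $\operatorname{tr}W_k\sim\mathrm{Gamma}(p_k)$ is independent of $W_k/\operatorname{tr}W_k$, which is uniform on $\Sigma_k$.
* **(W2)** $\mathbb P(W_k\succ tI)=e^{-kt}$, and given this event $W_k-tI$ has the law of $W_k$.
* **(W3)** The leading $j\times j$ block of $W_k^{-1}$ has the law of $W_j^{-1}$.
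* **(W4)** The eigenvalues of $(kW_k)^{-1}$, excluding the $K$ largest, have a sum with mean at most $2/K$.

The first two are immediate from the density, and (W3) follows on taking a Schur complement as a coordinate. The same change of variables shows that a principal submatrix $w$ of order $k-K$ has density proportional to $(\det w)^{\beta K/2}e^{-\operatorname{tr}w}$. Hence $1/(w^{-1})_{ii}\sim\mathrm{Gamma}(1+\beta K/2)$ and $\mathbb E\operatorname{tr}w^{-1}\le2k/K$. Interlacing gives (W4). By (W3) with $j=1$ and truncation, we also have $\operatorname{tr}W_n^{-1}=O_p(n\log n)$.

The following targets satisfy (A) and (B).

**Correlation matrices.** Let $\pi_n$ be uniform on the positive definite matrices with unit diagonal, so that (A) is trivial. The set $\{\lambda_1>t\}$ is $tI+(1-t)\Omega_n$, so $\epsilon_n=1/(d+1)$; see also Hansen (2026). We can obtain $X$ by rescaling $W=W_n$ to have unit diagonal, because the Jacobian involves only the diagonal. The sum in (B) is then $\sum_rW_{rr}^2(W^{-1})_{rr}^2$. Here $\max_rW_{rr}=O_p(n)$. By conjugation invariance, $\sum_r(W^{-1})_{rr}^2$ has conditional mean at most $3(\operatorname{tr}W^{-1})^2/n$ given the spectrum. So the expression in (B) is $O_p(n^{-1}\log^2n)$.

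**Density matrices.** Let $\pi_n$ be uniform on $\Sigma_n$. Then $\epsilon_n=1/(n(d+1))$, $E_1=I/\sqrt n$ and $X=W_n/\operatorname{tr}W_n$. The same bound follows.

**Densities on the whole cone.** Let $\mathcal A_n=\mathbb H_n$ and $\pi_n\propto e^{-V}$ on $\Omega_n$, with $V$ convex and differentiable. The derivative of $\mathbb P(\lambda_1>t)=\int_{\Omega_n}\pi_n(x+tI)\,dx$ at zero is $-\mathbb E\operatorname{tr}\nabla V(X)$. Log-concavity gives $\epsilon_n\le1/\mathbb E\operatorname{tr}\nabla V(X)$. So it suffices that
$$\mathbb E|\nabla V(X)|=o\big(\mathbb E\operatorname{tr}\nabla V(X)\big).$$
This holds, for example, for every convex $V$ with $cI\preceq\nabla V\preceq CI$, where $0<c<C$ are fixed.

## 3 Positive definite matrices

In the proofs we rescale so that $\epsilon_n=1$, and we often omit the index $n$.

### 3.1 Smallest eigenvalues

The smallest eigenvalues play the part that the radius plays on the hypersphere. We show that they have a universal limit, and that they are asymptotically independent of every slowly varying function of $X$.

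Let $O$ be open and convex, let $f$ have bounded variation on $O$, and let $h$ be a random vector with $\mathbb E\langle h,v\rangle^2\le c^2|v|^2$ for all $v$. Integration along segments gives
$$\mathbb E\int_{O\cap(O-h)}|f(x+h)-f(x)|\,dx\le c\int_O|\nabla f|.\tag{3.1}$$

**Lemma 3.1** *We have $\mathbb P(\lambda_1\le t)\le t/(1-t)$ for $t<1$, and $\mathbb P(\lambda_1>t)\le2^{-t/2}$ for $t\ge2$. The total variation of $\pi$ on all of $\mathcal A$ is at most $1+o(1)$.*

**Proof.** If $\mathbb P(\lambda_1>t)=e^{-b}$, then log-concavity gives $\mathbb P(\lambda_1>u)\le e^{-bu/t}$ for $u\ge t$. Hence $1=\mathbb E\lambda_1\le t+t/b$, which yields the first bound. The second follows from $\mathbb P(\lambda_1>2)\le1/2$.

The function $\lambda_1$ is 1-Lipschitz. Therefore $\pi\cdot\{1\wedge(\lambda_1-t^2)_+/t\}$ has total variation at most $\int_\Omega|\nabla\pi|+\mathbb P(\lambda_1\le t+t^2)/t$. Let $t\downarrow0$, and use lower semicontinuity and (A). □

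Let $G$ be an $n\times k$ matrix of independent standard real or complex Gaussian variables, with $\mathbb E|G_{ij}|^2=1$, independent of $X$. Put
$$M(x)=G^*x^{-1}G,\qquad M=M(X),\qquad \Theta_k=M^{-1}/\operatorname{tr}M^{-1}.$$
For $D\in\mathbb H_k$ with trace zero, put $h=GDG^*$. Diagonalising $D$ and $v$ shows that $\mathbb E\langle h,v\rangle^2=(2/\beta)|D|^2|v|^2$ for $v\in\mathbb H_n$. Thus $h$ is isotropic, like the proposal, and (B) gives
$$\eta:=\|X^{-1/2}(h-\Pi h)X^{-1/2}\|\xrightarrow{p}0.\tag{3.2}$$
The same holds with $Z$ in place of $h$.

**Lemma 3.2** *The variables $\tau=\operatorname{tr}X^{-1}$ are tight.*

**Proof.** Take $k=2$ and $D=\operatorname{diag}(t,-t)$. By (3.1) with $O=\mathcal A$, Lemma 3.1 and (3.2), we have $2X+h\succ0$ with probability at least $1-2t-o(1)$. Evaluating this form at the second column of $X^{-1}G$ gives
$$2M_{22}+t|M_{12}|^2-tM_{22}^2>0.\tag{3.3}$$
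Given $X$, the variable $M_{22}$ has mean $\tau$ and variance at most $2\tau/\lambda_1$, and $|M_{12}|^2$ has mean at most $\tau/\lambda_1$. Suppose that $\lambda_1\ge t$ and $\tau\ge48/t$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $M_{22}\ge\tau/2$ and $|M_{12}|\le\tau/4$, and then (3.3) fails. Hence $\mathbb P(\tau\ge48/t)\le4t+t/(1-t)+o(1)$. □

Thus $M$ is tight for each $k$. Its limit laws have no atom at zero, since $M_{11}\ge|\xi|^2/\lambda_1$ for a standard Gaussian $\xi$.

Call a sequence of smooth functions $g_n:\Omega_n\to[-1,1]$ *slow* if $\mathbb E|\nabla g_n(X)|\to0$.

**Lemma 3.3** *Fix $k$. Under any subsequential limit law, $M$ is nonsingular, and $\Theta_k$ is uniform on $\Sigma_k$ and independent of $\operatorname{tr}M^{-1}$. Moreover, for slow $g_n$ and bounded continuous $\psi$ on $\Sigma_k$,*
$$\operatorname{Cov}\big(g_n(X),\psi(\Theta_k)\big)\to0.$$

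**Proof.** Replacing $g_n$ by $(1+g_n)/2$, assume $g_n\ge0$. Pass to a subsequence along which the measures $\nu_n=\mathbb E[g_n(X);M\in\cdot\,]$ converge weakly to $\nu$ on the closed cone.

For traceless $D$ define
$$O_D=\{m\succeq0:I+m^{1/2}Dm^{1/2}\succ0\},\qquad \Psi_D(m)=(I+mD)^{-1}m.$$
Suppose $m$ has range $R$ and inverse $S$ on $R$, and let $D_R$ be the compression of $D$ to $R$. Then $m\in O_D$ exactly when $S+D_R\succ0$. In that case $\Psi_D(m)$ has range $R$ and inverse $S+D_R$ on $R$. So $\Psi_D$ is a homeomorphism from $O_D$ onto $O_{-D}$.

For $x\succ0$, the matrices $x^{-1/2}hx^{-1/2}$ and $M(x)^{1/2}DM(x)^{1/2}$ have the same nonzero eigenvalues. Hence $x+h\succ0$ exactly when $M(x)\in O_D$, and then $M(x+h)=\Psi_D(M(x))$ by Woodbury's identity.

Let $\chi$ be continuous with compact support in $O_{-D}$, and put $X'=X+\Pi h$. We claim that
$$\begin{aligned}\int\chi\,d\nu_n&=\mathbb E[g_n(X)\chi(M(X'));X'\in\Omega]+o(1)\\&=\mathbb E[g_n(X)\chi(\Psi_D(M));M\in O_D]+o(1).\end{aligned}\tag{3.4}$$
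Constants below depend only on $\chi$ and $D$.

If $\chi(M)\ne0$ then $X-h\succeq cX$. By (3.2), the left side of (3.4) therefore changes by $o(1)$ when restricted to $X-\Pi h\in\Omega$. Translate the variable of integration by $\Pi h$, and apply (3.1) to $f=g_n\pi$ on $\Omega$. Since $\int_\Omega|\nabla f|\to0$, this proves the first equality.

For the second, suppose that either integrand is nonzero and that $\eta$ is small. Then $X\preceq C(X+h)$. For the last integrand this holds because $M$ lies in a compact subset of $O_D$. For the other, $M(X')$ is bounded, so
$$(1-\eta)X\preceq X'-h\preceq CX'\preceq C(X+h+\eta X).$$
In both cases, after enlarging $C$,
$$(1-C\eta)(X+h)\preceq X'\preceq(1+C\eta)(X+h).$$
Thus both restrictions in (3.4) hold, and $M(X')-\Psi_D(M)=O(\eta)$. This proves the claim. It follows that $\Psi_D$ carries $\nu|_{O_D}$ to $\nu|_{O_{-D}}$.

Let $B_D$ be the set of nonzero singular $m\succeq0$ with $D_R\succ0$. Its successive images under $\Psi_D$ all have measure $\nu(B_D)$, and they decrease to the empty set. So $\nu(B_D)=0$. Countably many sets $B_D$ cover the nonzero singular matrices, so $\nu$ is carried by the open cone.

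The image of $\nu$ under inversion is locally invariant under traceless translations. In the coordinates $(\operatorname{tr}S,S/\operatorname{tr}S)\in(0,\infty)\times\Sigma_k$, its distributional derivatives along $\Sigma_k$ therefore vanish. So it is the product of a measure on $(0,\infty)$ and the uniform law on $\Sigma_k$. Applying this to $g_n$ and to the constant 1 proves the lemma. □

For $A\succeq0$, let $\mu(A)\in\ell^1$ list its eigenvalues in decreasing order, followed by zeros.

**Theorem 3.4** *The sequence $\mu(\epsilon_nX^{-1})$ converges in law in $\ell^1$ to a limit $\mu^\infty$ that depends only on $\beta$. This is also the limit of $\mu((kW_k)^{-1})$. For every $\delta>0$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\big\|\mu(\epsilon_nX^{-1})-\mu\big((kp_k\Theta_k)^{-1}\big)\big\|_1>\delta\Big)=0.\tag{3.5}$$

**Proof.** The nonzero eigenvalues of $M/k$ are those of $X^{-1/2}(GG^*/k)X^{-1/2}$. Given $X$, this is an average of $k$ independent rank-one matrices, each with mean $X^{-1}$ and mean squared norm at most $3\tau^2$. By the Hoffman–Wielandt inequality,
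$$\mathbb E\big[\|\mu(M/k)-\mu(X^{-1})\|_2^2+(\operatorname{tr}M/k-\tau)^2\,\big|\,X\big]\le6\tau^2/k.\tag{3.6}$$

We first show that $M\Rightarrow W_k^{-1}$. Take a subsequence along which $M$ has a limit $M_k$ for every $k$. By Lemma 3.3 and (W1),
$$M_k\overset{D}{=}\theta_k\,\frac{\operatorname{tr}W_k}{p_k}\,W_k^{-1},$$
with $\theta_k>0$ independent of $W_k$. The leading $j\times j$ block of $M_k$ has the law of $M_j$, and $\operatorname{tr}W_k/p_k\to1$ in probability. Taking $j=1$ and using (W3) shows that $(\log\theta_k)$ is tight. Let $\theta$ be a limit point of $(\theta_k)$ in law. Then $M_j\overset{D}{=}\theta W_j^{-1}$ for every $j$, with independent factors.

By (W2), $\mathbb P(j/\|M_j\|>t)=\mathbb Ee^{-\theta t}$ for every $j$. By (3.6) and Lemma 3.2, this is also the limit of $\mathbb P(\lambda_1>t)$, so it is log-concave. A Laplace transform is strictly log-convex unless the variable is constant. Hence $\theta$ is constant. Since $\lambda_1$ is uniformly integrable with mean one, $\theta=1$.

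For nonnegative sequences $u,v\in\ell^1$,
$$\|u-v\|_1\le2\sqrt K\,\|u-v\|_2+\Big|\sum_ju_j-\sum_jv_j\Big|+2\sum_{j>K}v_j.$$
Take $u=\mu(X^{-1})$ and $v=\mu(M/k)$, and let $n$, $k$ and $K$ tend to infinity in that order. By (3.6) and (W4), we obtain (3.5) with $M/k$ in place of $(kp_k\Theta_k)^{-1}$. These matrices differ by the factor $\operatorname{tr}M^{-1}/p_k$, which tends to one by (W1). So (3.5) holds.

Finally, $\mu(M/k)\Rightarrow\mu((kW_k)^{-1})$ for each $k$. The laws of $\mu(X^{-1})$ and of $\mu((kW_k)^{-1})$ are therefore Cauchy in the Prokhorov metric, with the same limit. □

### 3.2 Acceptance rate

The circular ensemble consists of angles $\vartheta_1,\dots,\vartheta_k\in(-\pi,\pi)$ with joint density proportional to $\prod_{i<j}|e^{\mathrm i\vartheta_i}-e^{\mathrm i\vartheta_j}|^\beta$. The point process $\{k\vartheta_j\}$ converges to the sine process $\mathrm{Sine}_\beta$, which is stationary with intensity $1/2\pi$. Its two-point correlation function is bounded, continuous and zero on the diagonal; see Forrester (2010). Write $a_\beta$ for (1.1) with $\Lambda=\mathrm{Sine}_\beta$.

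**Theorem 3.5** *Under (A) and (B), $a^{(n)}(l)\to a_\beta(l)$ for every $l>0$.*

**Proof.** Extend $Z$ to an infinite array. For nonnegative $\mu\in\ell^1$, let $Z_\mu$ be the Hilbert–Schmidt matrix $(\sqrt{\mu_i\mu_j}\,Z_{ij})$, and put $q(\mu)=\mathbb P(I+Z_\mu\succ0)$. We have
$$\mathbb E|Z_\mu-Z_{\mu'}|^2\le\|\mu-\mu'\|_1(\|\mu\|_1+\|\mu'\|_1).$$
The function $t\mapsto\mathbb P(tI+Z_\mu\succeq0)$ is log-concave. It is positive for $t>0$, because a centred Gaussian measure charges every ball about the origin. It is therefore continuous on $(0,\infty)$. These facts show that $q$ is positive and continuous on nonnegative sequences in $\ell^1$.

Let $\bar\alpha(x)=\mathbb P(x+l\Pi Z\in\Omega)\ge\alpha(x)$. By (3.1) and (A), $\mathbb E[\bar\alpha(X)-\alpha(X)]\to0$. By (3.2) for $Z$, for each $\delta\in(0,1)$ the variable $\bar\alpha(X)$ lies between the two values $q(l\mu(X^{-1})/(1\pm\delta))$, up to $o_p(1)$. Theorem 3.4 now gives
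$$\mathbb E|\alpha(X)-q(l\mu(X^{-1}))|\to0,\qquad\alpha(X)\Rightarrow q(l\mu^\infty)>0.\tag{3.7}$$
In particular, $a^{(n)}(l)$ and $\mathbb P(kW_k+lZ\succ0)$ have the same limit.

To compute it, let $f$ be the square root of the density of $kW_k$, and put
$$c_k(z)=\int f(x)f(x+z)\,dx=e^{-\operatorname{tr}z/(2k)}\,\mathbb P(kW_k+z\succ0).$$
The matrix gamma integral states that $\int_{x\succ0}e^{-\operatorname{tr}(xy)}dx$ is proportional to $(\det y)^{-p_k/k}$. It extends analytically to $y=I/(2k)+\mathrm i\xi$ with $\xi\in\mathbb H_k$. By Plancherel's theorem, $c_k$ is the characteristic function of a random matrix $\Xi$ with density proportional to
$$\det(I+4k^2\xi^2)^{-1-\beta(k-1)/2}.$$
Write the eigenvalues of $\Xi$ as $\cot(\vartheta_j/2)/(2k)$. This is the classical Cayley substitution: the determinant cancels against the Jacobians, and the $\vartheta_j$ form the circular ensemble.

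Now $\cot^2(x/2k)/(4k^2)$ is at most $x^{-2}$ for $|x|<\pi k$, and converges to it locally uniformly away from zero. The points $k\vartheta_j$ have intensity $1/2\pi$, which controls both the points near zero and the tails. Therefore $|\Xi|^2\Rightarrow\sum_{x\in\mathrm{Sine}_\beta}x^{-2}$, and
$$\mathbb Ec_k(lZ)=\mathbb E\exp(-l^2|\Xi|^2/2)\to a_\beta(l).\tag{3.8}$$
Since $e^{-l\operatorname{tr}Z/(2k)}\to1$ in $L^1$, the theorem follows. □

### 3.3 Individual components

Let $U^n$ be the stationary Langevin diffusion for $\pi_n$, normally reflected at the boundary of the support. Its Dirichlet form is $\frac12\int|\nabla f|^2\pi_n$. Ambrosio *et al.* (2009) show that this process exists for every log-concave law, and that its stationary path law is continuous under weak convergence of log-concave laws. A single entry need not have a Markov limit, so we compare the whole chain with $U^n$.

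**Theorem 3.6** *Assume (A) and (B), and put $s(l)=l^2a_\beta(l)$. For any integers $T_n\to\infty$, the chain and the diffusion can be coupled so that*
$$\frac1{T_n\epsilon_n^2d}\max_{t\le T_n}\big|X_t-U^n\big(s(l)\epsilon_n^2t\big)\big|^2\xrightarrow{p}0.$$

The denominator is the order of the sum of the squared jumps. Since $U^n$ does not depend on $l$, the function $s(l)$ is the speed to be maximised.

For correlation matrices, take $T_n$ of order $n^3$. The theorem gives a squared error of $o_p(n)$, whereas $\mathbb E|X-I|^2\sim n$. By symmetry, the finite-dimensional distributions of the standardised entries $\sqrt nX_{t,ij}$ asymptotically agree with those of the diffusion.

This is the correct time scale. After scaling the target to be isotropic, the autocorrelation of a coordinate of the diffusion at lag $u$ lies between $1-u/2$ and $C/u$. The lower bound comes from the Dirichlet form. The upper bound follows from symmetry and the inequality $\sum_i\|x_i\|_{H^{-1}}^2\le Cd$ for isotropic log-concave laws (Klartag and Lehec, 2025). So an entry decorrelates in order $n^3\asymp d^{3/2}$ iterations.

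The proof has two parts. The accepted moves occur at an asymptotically constant rate, and they follow the diffusion. Let $N_t$ count the accepted moves in the first $t$ iterations.

**Lemma 3.7** *If $T=T_n\to\infty$, then $\max_{t\le T}|N_t-a_\beta(l)t|/T\xrightarrow{p}0$.*

**Proof.** By monotonicity, it suffices to prove $N_T/T\to a_\beta(l)$ for every such sequence. The martingale $N_T-\sum_{t<T}\alpha(X_t)$ has variance at most $T$. Let $P$ be the transition kernel, and put
$$u=\alpha-a^{(n)}(l),\qquad g=T^{-2}\sum_{0\le s,t<T}P^{|s-t|}u,$$
with $g=0$ where $\pi=0$. Then $|g|\le1$ and $\mathbb Eg(X)=0$. The variance of $T^{-1}\sum_{t<T}\alpha(X_t)$ equals $\mathbb E[\alpha(X)g(X)]$, so we must show that this tends to zero. Telescoping gives $|g-Pg|\le4/T$, and hence $\mathbb E(g(X_1)-g(X_0))^2\le8/T$.

Let $\mathbb E_x$ denote expectation when $\zeta$ has the law of $\Pi Z$ conditioned on $x+l\Pi Z\in\Omega$. Put
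$$\tilde g(x)=\mathbb E_xg(x+l\zeta),\qquad v(x)=\mathbb E_x\big(g(x+l\zeta)-g(x)\big)^2\le4.$$
Then
$$\mathbb E[\bar\alpha(X)v(X)]\le8/T+4\,\mathbb E[\bar\alpha(X)-\alpha(X)]\to0.$$
By the positivity in (3.7), $\mathbb Ev(X)\to0$.

The function $\tilde g$ is smooth, with $l\nabla\tilde g(x)=\operatorname{Cov}_x(g(x+l\zeta),\zeta)$. A standard Gaussian conditioned on a convex set has covariance at most the identity (Brascamp and Lieb, 1976). So both $l|\nabla\tilde g|$ and $|\tilde g-g|$ are at most $\sqrt v$. Thus $\tilde g$ is slow and $\mathbb E|\tilde g(X)-g(X)|\to0$.

By (3.5) and (3.7), $\alpha(X)$ is approximated in $L^1$, as $n\to\infty$ and then $k\to\infty$, by $q(l\mu((kp_k\Theta_k)^{-1}))$. This is a bounded continuous function of $\Theta_k$. Lemma 3.3 now gives $\mathbb E[\alpha(X)g(X)]\to0$. □

**Lemma 3.8** *Let $\pi$ be a log-concave density on $\mathbb R^d$, and suppose $\sigma\int_{\mathbb R^d}|\nabla\pi|\le J$. Let $\hat X_0=X_0\sim\pi,\hat X_1,\dots$ be the successive distinct states of RWM with step size $\sigma$. For each $T$, they can be coupled with the stationary Langevin diffusion $U$ so that, for $r>0$ and $0<\delta<1$,*
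$$\mathbb P\Big(\max_{j\le T}|\hat X_j-U(j\sigma^2)|^2>rT\sigma^2d\Big)\le\mathbb P(\alpha(X_0)\le\delta)+\frac{C_J}{r\delta d^{1/6}},$$
*where $C_J$ depends only on $J$.*

**Proof.** First let $\pi=e^{-V}$, with $V$ smooth and $\nabla V$ Lipschitz. Let $dU=dB-\frac12\nabla V(U)\,dt$ and $U(0)=X_0$. Subtracting the equation of the time-reversed process, as in Lyons and Zheng (1988), gives
$$U(t)-U(0)=\tfrac12\big(B(t)+\bar B(t)\big)\tag{3.9}$$
on any bounded interval. Here $\bar B$ is another Brownian motion, not necessarily independent of $B$.

Consider one step, with the chain at $x$ and the diffusion at $y$. The chain moves by $\sigma\zeta$, where $\zeta$ has density $e^{-V_x(x+\sigma z)}/\alpha(x)$ relative to the standard Gaussian law, and $V_x=(V-V(x))_+$. The diffusion moves by $\sigma(\gamma-\kappa)$, where
$$\sigma\gamma=B(\sigma^2),\qquad\sigma\kappa=\tfrac12\int_0^{\sigma^2}\nabla V(U(t))\,dt.$$
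Talagrand (1996) shows that the squared quadratic transport distance to the standard Gaussian law is at most twice the relative entropy. So we can generate $\zeta$ from $x$, $\gamma$ and fresh randomness with
$$\mathbb E|\zeta-\gamma|^2\le b(x):=2\log(1/\alpha(x)).$$
Put $w(y)=\mathbb E_y|\kappa|^2$.

Integration by parts gives $\mathbb E\langle x+\sigma\zeta-y,\ \zeta+\sigma\nabla V_x(x+\sigma\zeta)\rangle=\sigma d$. Since $V_x$ is convex and nonnegative,
$$\mathbb E\langle x-y,\sigma\zeta\rangle\le\sigma^2\{d-\mathbb E|\zeta|^2+V_x(y)\}\le\sigma^2\{2\sqrt{d\,b(x)}+V_x(y)\}.$$
Similarly, Itô's formula for $|U(t)-x|^2$ and the convexity of $V$ give
$$-2\,\mathbb E\langle x-y,\sigma(\gamma-\kappa)\rangle\le2\sigma^2\sqrt{d\,w(y)}+\int_0^{\sigma^2}\{V(x)-\mathbb E_yV(U(t))\}\,dt.$$
Also $\mathbb E|\zeta-\gamma+\kappa|^2\le2b(x)+2w(y)$. Put $\bar V=|V-\mathbb E_\pi V|$. The squared distance therefore increases in conditional mean by at most $\sigma^2\{\rho_1(x)+\rho_2(y)\}$, where
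$$\rho_1=4\sqrt{db}+2b+3\bar V,\qquad\rho_2=2\sqrt{dw}+2w+2\bar V+\sigma^{-2}\int_0^{\sigma^2}\mathbb E_{\cdot}\bar V(U(t))\,dt.$$

Every log-concave density satisfies $\operatorname{Var}_\pi V\le d$; see Fradelizi *et al.* (2016). Since $\alpha b\le1$, we get $\mathbb E_\pi[\alpha\rho_1]\le C\sqrt d$. In stationarity $\mathbb E|\kappa|\le J/2$, while (3.9) gives $\mathbb E|\kappa|^4\le Cd^2$. Hölder's inequality yields $\mathbb E_\pi w\le C_Jd^{2/3}$, so $\mathbb E_\pi\rho_2\le C_Jd^{5/6}$.

The measure $\alpha\pi$ is invariant for $(\hat X_j)$. Hence the law of $\hat X_j$, restricted to the event $\{\alpha(X_0)>\delta\}$, has density at most $\alpha\pi/\delta$. On this event, stop the squared distance when it first exceeds $rT\sigma^2d$, or at time $T$. Its expectation is then at most $C_JT\sigma^2d^{5/6}/\delta$, which proves the bound.

For general $\pi$, convolve with a Gaussian of vanishing variance. The resulting densities satisfy the extra assumptions, have no larger total variation, and converge in $L^1$. Their chains of accepted states converge in total variation over finite horizons. Their diffusions converge weakly, by Ambrosio *et al.* (2009). A weak limit of the couplings has the required property, and (3.9) also passes to the limit. □

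**Proof of Theorem 3.6.** By Lemma 3.1 we may apply Lemma 3.8 with $\sigma=l$ and $J=2l$. Restore the holding times, so that $X_t=\hat X_{N_t}$. By (3.7),
$$\max_{t\le T}|X_t-U(l^2N_t)|^2=o_p(Td).$$
Apply the Brownian modulus of continuity to each coordinate of (3.9). It shows that the supremum of $|U(l^2u)-U(l^2u')|^2/(Td)$, over $u,u'\le T$ with $|u-u'|\le\delta T$, has mean tending to zero with $\delta$, uniformly in $n$. Lemma 3.7 therefore lets us replace $N_t$ by $a_\beta(l)t$. □

## 4 Optimal acceptance rate

### 4.1 Stationary point processes

The function $z\phi(z)/\Phi(-z)$ is increasing on $[0,\infty)$. Let $z_*\approx1.19$ be the point where it equals 2. By 0.234 we mean the exact constant $2\Phi(-z_*)$. The next theorem shows that the hypersphere is extremal in the family (1.1).

**Theorem 4.1** *Let $\Lambda$ be a stationary point process with finite positive intensity, and write $a_\Lambda(l)=2\Phi(-z(l))$. Then*
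$$-l\,a_\Lambda'(l)\le2z(l)\phi(z(l))\qquad(l>0).\tag{4.1}$$
*Consequently $a_\Lambda(l)\le0.234$ at every positive stationary point of $l^2a_\Lambda(l)$. Both inequalities are strict unless $a_\Lambda(l)\equiv2\Phi(-cl)$ for some $c>0$.*

The proof rests on the following lemma. Its argument is a weighted form of the cubic identity for the Hilbert transform that appears in free probability (Voiculescu, 1993).

**Lemma 4.2** *Let $\Lambda$ be a locally finite $L$-periodic configuration, and put $Y(x)=\sum_{p\in\Lambda}(x-p)^{-2}$. For every $r>0$,*
$$F(r):=\frac1L\int_0^L\frac{1_{\{Y(x)<r^2\}}}{\sqrt{1-Y(x)/r^2}}\,dx\le1.$$

**Proof.** Let $\varrho\ge0$ be smooth and $L$-periodic, with support in $\{Y<r^2\}$ and with $\varrho^2(1-Y/r^2)\le1$. By monotone convergence, it suffices to show that its mean $\bar\varrho$ is at most one.

Let $m$ be the bounded periodic holomorphic function on the upper half-plane with $\operatorname{Im}m=\varrho$ on $\mathbb R$ and $m(\mathrm i\infty)=\mathrm i\bar\varrho$. It is smooth up to the boundary and real on $\mathbb R$ near each $p\in\Lambda$. Poisson's formula, applied to $m$ and to $m^3$, gives
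$$m'(p)=\frac1\pi\int_{\mathbb R}\frac{\varrho(x)}{(x-p)^2}\,dx\ge0,\qquad\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}m^3(x)}{(x-p)^2}\,dx=3m(p)^2m'(p)\ge0.$$
Summing over the points in one period gives $\int_0^LY\operatorname{Im}m^3\ge0$.

On $\mathbb R$, the function $\operatorname{Im}m^3=3(\operatorname{Re}m)^2\varrho-\varrho^3$ has mean $-\bar\varrho^3$ and vanishes outside $\{Y<r^2\}$. Therefore
$$-\bar\varrho^3\ge\frac1L\int_0^L\Big(1-\frac Y{r^2}\Big)\operatorname{Im}m^3\ge-\frac1L\int_0^L\Big(1-\frac Y{r^2}\Big)\varrho^3\ge-\bar\varrho.$$
Hence $\bar\varrho\le1$. □

**Proof of Theorem 4.1.** For a periodic configuration, Fubini's theorem and the substitution $r^2=Y(x)+v^2$ give
$$\frac1L\int_0^Le^{-l^2Y(x)/2}\,dx=\int_0^\infty2l\phi(lr)F(r)\,dr.$$
Apply this to the periodic extension of $\Lambda\cap[0,L)$. At $x\in(0,L)$, periodising changes $Y(x)$ by at most $C\{1/x+1/(L-x)\}$ in $L^1$. So the expected left side tends to $a_\Lambda(l)$ as $L\to\infty$. Taking a weak-* limit of the functions $\mathbb EF$, we obtain a single function $\bar F:(0,\infty)\to[0,1]$ with
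$$a_\Lambda(l)=\int_0^\infty2l\phi(lr)\bar F(r)\,dr\qquad(l>0).$$

Let $\xi\sim N(0,1)$ and $z=z(l)$. Then
$$\mathbb E\bar F(|\xi|/l)=\mathbb P(|\xi|>z),\qquad-l\,a_\Lambda'(l)=\mathbb E[(\xi^2-1)\bar F(|\xi|/l)].$$
Since $\mathbb E[\xi^2-1;|\xi|>z]=2z\phi(z)$, it follows that
$$2z\phi(z)+l\,a_\Lambda'(l)=\mathbb E\big[(\xi^2-z^2)\{1_{\{|\xi|>z\}}-\bar F(|\xi|/l)\}\big]\ge0.$$
Equality forces $\bar F$ to be the indicator of $(z/l,\infty)$ almost everywhere, which is the exceptional case.

At a stationary point, $-l\,a_\Lambda'=2a_\Lambda$. Then (4.1) gives $z\phi(z)\ge2\Phi(-z)$, so $z\ge z_*$. □

### 4.2 The sine process

**Theorem 4.3** *For $\beta=1,2$ and all $l>0$,*
$$2\Phi(-l/2)<a_\beta(l)<e^{-l/\sqrt{2\pi}}.$$
*The speed $s(l)=l^2a_\beta(l)$ has a unique maximiser $\hat l_\beta$, and*
$$e^{-2}<a_\beta(\hat l_\beta)<0.234.$$

**Proof.** We first show that $a_\beta$ is log-concave. Let $\Xi'$ be an independent copy of the matrix $\Xi$ in (3.8). Its trace has a fixed Cauchy law, because $c_k(tI)=e^{-|t|/2}$. Conjugation acts irreducibly on traceless matrices. So, given the spectra, the inner product of the traceless parts of $\Xi$ and $\Xi'$ has mean square at most $|\Xi|^2|\Xi'|^2/(p_k-1)$. Hence $\langle\Xi,\Xi'\rangle\xrightarrow{p}0$, and
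$$\mathbb Ec_k(lZ)^2=\mathbb E\exp(-l^2|\Xi+\Xi'|^2/2)\to a_\beta(l)^2.$$
Thus $c_k(lZ)\xrightarrow{p}a_\beta(l)$. Each function $l\mapsto c_k(lZ)$ is log-concave by Prékopa's theorem, so $H=-\log a_\beta$ is convex.

Next put $\omega(x)=1-e^{-1/(2x^2)}$, so that $\int\omega=\sqrt{2\pi}$. Let $R_2$ be the two-point correlation function. Bonferroni's inequalities and dominated convergence give
$$0\le a_\beta(l)-1+\frac l{\sqrt{2\pi}}\le\frac{l^2}2\iint\omega(x)\omega(y)R_2(lx,ly)\,dx\,dy=o(l^2)\qquad(l\downarrow0).$$
Therefore $H(l)=l/\sqrt{2\pi}+l^2/(4\pi)+o(l^2)$. By convexity, $lH'(l)>H(l)>l/\sqrt{2\pi}$ for all $l>0$, and $lH'(l)$ increases strictly from 0 to $\infty$. The speed has its unique maximum where $lH'(l)=2$, and there $H<2$.

It remains to exclude the exceptional case of Theorem 4.1. Let $t\ge1$ and $A=(kW_k+tI)^{-1}$. By (W2),
$$\mathbb P(kW_k+lZ\succ0)\ge e^{-t}\,\mathbb P\big(l\|A^{1/2}ZA^{1/2}\|<1\big).$$
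We have $\|A\|\le1/t$, and (W4) with $K=\lceil\sqrt t\,\rceil$ gives $\mathbb E\operatorname{tr}A\le4/\sqrt t$. Chevet's inequality (see Vershynin, 2018) gives
$$\mathbb E\|A^{1/2}ZA^{1/2}\|\le C\,\mathbb E(\|A\|\operatorname{tr}A)^{1/2}\le2Ct^{-3/4}.$$
Choosing $t=C'l^{4/3}$ shows that $a_\beta(l)\ge\frac12\exp(-C'l^{4/3})$ for $l\ge1$. So $a_\beta$ is not of the form $2\Phi(-cl)$, and $a_\beta(\hat l_\beta)<0.234$.

Finally, strict inequality in (4.1) says that $z(l)/l$ is strictly decreasing. Its limit at zero is $1/2$, so $a_\beta(l)>2\Phi(-l/2)$. □

## 5 Numerical values

The figures in this section come from formal expansions. They have no proved error bounds and are not used above.

For $\beta=2$, splitting the sine kernel into even and odd parts leads to
$$a_2(l)=\Delta(l^2/16,\tfrac12)\,\Delta(l^2/16,-\tfrac12),$$
where $\Delta$ is the double-scaled Hankel determinant of Chen and Chen (2015). Series solutions of their Painlevé III equation give $\hat l_2\approx2.9$ and an optimal acceptance rate of about 0.195. For $\beta=1$, a cruder Coulomb fluid approximation gives $\hat l_1\approx3.1$ and a rate of about 0.18.

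## 6 Summary

When positive definiteness limits the step size, RWM has a universal acceptance curve and follows a reflected Langevin diffusion with speed $l^2a_\beta(l)$. The target enters the curve only through the mean of its smallest eigenvalue. The optimal acceptance rate lies strictly between those of the hypercube and the hypersphere. In formula (1.1), the distinction between local and global constraints becomes a matter of how strongly the points of $\Lambda$ repel, with the Poisson process and the lattice at the two ends.

The results concern chains started in stationarity. Theorem 3.6 describes typical coordinates and does not give a total variation mixing time. Densities that vanish at the boundary like a positive power of the determinant are not covered by condition (A), and we expect them to give further acceptance curves.
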